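\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OB}{\mathrm{OPT}^{\rm B}_T}
\newcommand{\OL}{\mathrm{OPT}^{\rm L}}
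\newcommand{\LS}{\mathrm{LS}}

\title{Private Optimal Inventory Control when Stock Carries Over:\\
A Convolution Theorem and the Cost of Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work on the feature-based newsvendor shows that an inventory policy can be learned under differential privacy at a cost that vanishes as data accumulate. A newsvendor, however, carries nothing from one period to the next. When stock carries over, orders must replace what customers take, and the order stream itself discloses demand. This paper determines the optimal cost of inventory control when that stream must satisfy $\mu$-Gaussian differential privacy. Our main result is a convolution theorem. Under every private policy, in almost all of $T$ periods, the inventory position is to first order the sum of a normal variable with standard deviation $\varpi=\log T/(\pi\mu)$ and an independent remainder. With backlogging, the optimal private cost therefore equals, up to $o(\varpi)$, that of a newsvendor whose loss is convolution-smoothed at bandwidth $\varpi$. This holds for any lead time, for stationary demand, and for feature-dependent demand under Veinott's condition. In particular, no private policy has a finite long-run average cost. With lost sales the long-run cost is finite, and we show that it is of exact order $\min\{\sqrt{bh},\,(h/\mu)\log^{3/2}(2+\mu^2b/h)\}$, where $h$ and $b$ are the unit holding and shortage costs. The lower bounds hold even when the demand distribution is known.
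\end{abstract}

\noindent\textbf{Keywords:} inventory control; differential privacy; convolution smoothing; convolution theorem; lost sales.

\section{Introduction}

An inventory policy turns customer data into orders, and orders are seen by suppliers, carriers and platforms. \citet{ZZW} asked what it costs to prevent individual records from being inferred from such decisions. For the feature-based newsvendor with $n$ past records and $p$ features, they applied noisy gradient descent to a convolution-smoothed loss. They showed that $\mu$-Gaussian differential privacy (GDP) adds a regret of order at most $\{p/(\mu n)\}^2$, up to logarithmic factors. With enough data, privacy is nearly free.

A newsvendor begins each period with an empty shelf, so past demands matter only as evidence about the demand distribution. Most firms carry stock over, and their orders must respond to the demands that actually occurred. Under a stationary base-stock policy, today's order \emph{is} yesterday's demand. The following settings illustrate the resulting exposure.
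\begin{itemize}
\item \emph{Healthcare.} A pharmacy that reorders each dose of a rarely used drug tells its wholesaler on which day a patient was treated.
\item \emph{E-commerce.} A supplier that also operates the sales platform may know all purchases but one. The seller's replenishment orders reveal the remaining purchase.
\item \emph{Service parts.} One-for-one replenishment shows when a client's equipment failed.
\end{itemize}

No amount of historical data removes this leak. The decision maker (DM) can perturb the orders, but perturbations accumulate in the inventory, and correcting them uses the true stock level, which is sensitive. The DM has many options, including correlated noise, batching, and private alarms that trigger only when stock is low. We ask for the smallest cost that any of them can achieve.

The answer returns to the loss function of \citet{ZZW}. There, convolution smoothing is a computational device, and the analyst chooses the kernel and the bandwidth. We prove that when stock carries over, privacy \emph{imposes} convolution smoothing on every policy. The kernel is Gaussian and the bandwidth is $\log T/(\pi\mu)$.

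\subsection{Contributions}

\subsubsection{A convolution theorem for all private policies.}
Theorem~\ref{thm:conv} shows that, in all but a vanishing fraction of periods, the inventory position of any $\mu$-GDP policy contains an independent normal component with standard deviation $\log T/(\pi\mu)$, up to a smaller-order error. The policy may be nonlinear, biased and tailored to the demand distribution. It may even see future demand. The theorem constrains the whole distribution, so it gives a sharp lower bound for all Lipschitz costs at once.

\subsubsection{The exact cost of privacy under backlogging.}
Theorem~\ref{thm:backlog} reduces the private dynamic problem to smoothed newsvendor problems. A base-stock policy driven by a private count of demand is asymptotically optimal, and its levels are smoothed conditional quantiles. For stationary demand with variance $\sigma^2$ and lead time $\ell$, the optimal cost per period is asymptotic to
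\[
 (b+h)\,\phi(z_\tau)\sqrt{(\ell+1)\sigma^2+\Big(\frac{\log T}{\pi\mu}\Big)^2},\qquad z_\tau=\Phi^{-1}\Big(\frac b{b+h}\Big).
\]
Privacy thus acts as an additional lead time of $\{\log T/(\pi\mu\sigma)\}^2$ periods.

\subsubsection{The optimal long-run cost under lost sales.}
A stockout erases the effect of earlier purchases on the inventory, and this makes privacy sustainable indefinitely. Theorem~\ref{thm:lost} gives the optimal long-run cost up to constants, uniformly in $b\ge h$ and $\mu\le1$. When $\mu^2\le h/b$, it is order-optimal to ignore realized demand. For fixed $\mu$, the cost grows as $\log^{3/2}(b/h)$, even for bounded demand.

\subsection{Notation and Organization}

Throughout, $Z$ is a standard normal variable independent of everything else, with density $\phi$ and distribution function $\Phi$. Logarithms are natural, $[n]=\{1,\dots,n\}$, and
\[
 \varpi_n=\frac{\log n}{\pi\mu}.
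\]
For a vector $u$, we write $\overline u$ for the average of its entries and $\overline{u^2}$ for the average of their squares. The \emph{step at $k$}, denoted $\one_k$, is the vector whose $i$th entry is $1$ if $i\ge k$ and $0$ otherwise.

Section~\ref{sec:review} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} describes the policy and proves its privacy. Section~\ref{sec:theory} states the main theorems and the intermediate results behind them. Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

\section{Related Review}\label{sec:review}

\noindent\emph{Privacy in operations management.}
\citet{ZZW} and \citet{ChenChua} developed private learning algorithms for the feature-based newsvendor of \citet{BanRudin}. Both use the convolution smoothing studied by \citet{FGH}. \citet{CSW} treated private dynamic pricing, and \citet{Cong} treated private reinforcement learning with applications to inventory. These papers measure the cost of learning an unknown model privately. The cost studied here remains when there is nothing to learn. \citet{AnandGoyal} analyzed the leakage of demand information through orders from a game-theoretic viewpoint.

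\medskip\noindent\emph{Inventory control.}
\citet{Veinott} showed that myopic base-stock policies are optimal when the levels can always be reached by nonnegative orders. We use his condition. \citet{Huh} showed that lost-sales systems are well approximated by backlogging systems when shortages are expensive. Our results show that this approximation fails under privacy. Constant-order policies are known to be asymptotically optimal for lost sales with long lead times \citep{XinGoldberg}. We find that strong privacy makes them order-optimal without any lead time.

\medskip\noindent\emph{Private continual counting.}
Releasing running totals privately was introduced by \citet{DNPR} and \citet{CSS}. Our policy uses the square-root counter of \citet{FHU}, for which we claim no novelty. \citet{HUU} proved that its mean squared error has the best leading constant among Gaussian matrix mechanisms and the best order among all mechanisms. \citet{HKU} refined the constants for matrix mechanisms. A lower bound on a second moment, however sharp, does not bound a newsvendor cost from below, because a large variance can come from rare events. Worst-case bounds also need not apply to a given demand distribution. We are not aware of an earlier result that identifies a Gaussian component in the error of an arbitrary private counter.

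\citet{BDL} proved that the expected maximum error is $\Omega(\log^{3/2}T)$ under approximate privacy, by tracking extremes of the error along a tree. \citet{HL} obtained further tight bounds by locating an input change on a four-ary tree with a telescoping potential. Our Proposition~\ref{prop:range} is a one-sided adaptation of their ideas to a prescribed demand distribution.

Theorem~\ref{thm:conv} uses a different argument. Its statement is modeled on the convolution theorem of \citet{Hajek}. The use of a Hilbert-type matrix against prefix sums goes back to \citet{KP}, and its exponential bound comes from a classical inequality for conjugate functions \citep[Chapter VII]{Zygmund}. Scores were used as privacy attacks by \citet{CWZ}. Our score is fitted to the realized error path of the mechanism.

\section{Problem Formulation}\label{sec:model}

\subsection{Feature-based Inventory Control with Carry-over}

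We condition on a sequence of public feature vectors $\mathbf x_1,\mathbf x_2,\dots$. Given these, the demands $d_t\ge0$ are independent with distributions $F_t=F(\cdot\mid\mathbf x_t)$ and finite means. The system starts empty. At the start of period $t$, a \emph{policy} places an order $q_t\ge0$, which is a measurable function of $d_1,\dots,d_{t-1}$ and an independent random seed. Put $S_t=\sum_{s\le t}d_s$ and $Q_t=\sum_{s\le t}q_s$. The unit holding and shortage costs satisfy $b\ge h>0$. We write $\tau=b/(b+h)$ and $z_\tau=\Phi^{-1}(\tau)$.

\medskip\noindent\emph{Backlogging.} Orders arrive after a lead time $\ell\ge0$. The inventory position after ordering is $Y_t=Q_t-S_{t-1}$. The net inventory at the end of period $t+\ell$ is $Y_t-D_t$, where $D_t=d_t+\dots+d_{t+\ell}$ is independent of $Y_t$. Charging the cost of that period to the $t$th order gives the usual objective
\begin{equation}\label{eq:obj}
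 \frac1T\sum_{t=1}^T\E\,C_t(Y_t),\qquad C_t(a)=\E\{h(a-D_t)^++b(D_t-a)^+\}.
\end{equation}

\medskip\noindent\emph{Lost sales.} Here we take the lead time to be zero. The ending inventory is $I_t=(I_{t-1}+q_t-d_t)^+$, and $\LS_t$ denotes the total demand lost up to period $t$. Lindley's recursion gives
\begin{equation}\label{eq:lindley}
 I_t=Q_t-S_t+\LS_t,\qquad \LS_t=-\min_{0\le s\le t}(Q_s-S_s).
\end{equation}
The objective is the long-run average cost $\limsup_{T\to\infty}T^{-1}\E\{h\sum_{t\le T}I_t+b\,\LS_T\}$.

\medskip
We write $\OB$ and $\OL$ for the infima of these two objectives over all $\mu$-GDP policies, as defined in Section~\ref{sec:prelim}.

\subsection{Convolution Smoothing}

Let $\rho_\tau(u)=\tau u^++(1-\tau)(-u)^+$ be the check loss and $K_\varpi(u)=\phi(u/\varpi)/\varpi$ the Gaussian kernel. The smoothed newsvendor cost is
\[
 C_{t,\varpi}(a)=(b+h)\,\E\,(\rho_\tau*K_\varpi)(D_t-a)=\E\,C_t(a+\varpi Z).
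\]
For $\ell=0$, this is the conditional expectation of the loss minimized by \citet{ZZW}. Its minimizer $a_t^*(\varpi)$ is the $\tau$-quantile of $D_t+\varpi Z$. It is nonnegative because $\tau\ge1/2$.

\subsection{Assumptions}

The lower bounds need only that demand be random at the scale of one purchase.

\begin{cond}[Overlap]\label{c:overlap}
There is $\alpha\in(0,1]$ such that, for each $t$, some random variable $U_t\ge0$ satisfies $F_t(A)\ge\alpha\PP(U_t\in A)$ and $F_t(A)\ge\alpha\PP(U_t+1\in A)$ for all Borel sets $A$.
\end{cond}

This holds if two consecutive integers each have probability at least $\alpha$. It also holds, with $\alpha=fr$, if the density is at least $f$ on an interval of length $1+r$. Some such condition is necessary, since deterministic demand can be met without looking at the data. The next two conditions are used only for upper bounds.

\begin{cond}[Reachable levels]\label{c:veinott}
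The deterministic base-stock levels $a_t\ge0$ satisfy $a_t-a_{t+1}\le d_t$ almost surely.
\end{cond}

\begin{cond}[Light tails]\label{c:tail}
There is $\nu>0$ such that $\E e^{d_t/\nu}\le2$ for all $t$.
\end{cond}

Condition~\ref{c:veinott} is that of \citet{Veinott}. It is automatic for constant levels, and hence for $a_t^*(\varpi)$ when demand is stationary. Condition~\ref{c:tail} is used only for lost sales.

\section{A Privacy-Preserving Policy for Inventory Control}\label{sec:alg}

\subsection{Preliminaries on Gaussian Differential Privacy}\label{sec:prelim}

Two demand sequences are \emph{neighbors} if they differ in a single period, by at most one unit. Thus the protected event is a purchase, and quantities are measured in units of the largest protected purchase. Let $\Pi_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$ on $[0,1]$ and $\Pi_\mu(p)=1$ for $p>1$. This function is nondecreasing, concave and uniformly continuous, and $\Pi_\mu\circ\Pi_{\mu'}=\Pi_{\mu+\mu'}$.

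\begin{definition}[\citealp{DRS}]
A randomized mechanism $\mathcal M$ is $\mu$-GDP if $\PP\{\mathcal M(d')\in\cE\}\le\Pi_\mu(\PP\{\mathcal M(d)\in\cE\})$ for all neighbors $d,d'$ and all events $\cE$. A policy is $\mu$-GDP if the map from demands to $(q_1,\dots,q_t)$ is $\mu$-GDP for every $t$ in the planning horizon.
\end{definition}

We use three facts from \citet{DRS}. Adding $\mathcal N(0,\sigma^2\mathbf I)$ noise to a statistic whose $\ell_2$-sensitivity is at most $\mu\sigma$ is $\mu$-GDP. Post-processing preserves $\mu$-GDP. The outputs of a $\mu$-GDP mechanism on neighbors have Kullback--Leibler divergence at most $\mu^2/2$.

\subsection{Proposed Differentially Private Policy}

Let $\beta_j=4^{-j}\binom{2j}{j}$ be the Taylor coefficients of $(1-x)^{-1/2}$, and put $\Gamma_n=\sum_{j<n}\beta_j^2$. Algorithm~\ref{alg} groups periods into batches of length $m$. It counts demand with the square-root counter of \citet{FHU}, restarted every $n$ batches, and orders up to a level $a_t$ above the private count.

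\begin{algorithm}[ht]
\caption{Private Base-Stock Policy}\label{alg}
\textbf{Input:} privacy level $\mu$, batch length $m$, cycle length $n$, deterministic levels $a_1,a_2,\dots$.
\begin{algorithmic}[1]
\STATE Set $\widehat S_0=Q_0=0$.
\FOR{$t=1,2,\dots$}
\STATE Let $k(t)=\lfloor(t-1)/m\rfloor$. Order $q_t=Q_t-Q_{t-1}$, where $Q_t=\max\{Q_{t-1},\widehat S_{k(t)}+a_t\}$.
\STATE Observe $d_t$. If $t=km$, write $k=cn+i$ with $i\in[n]$, draw $g_k\sim\mathcal N(0,1)$, and set
\[
 \widehat S_k=\widehat S_{cn}+(S_{km}-S_{cnm})+\frac{\sqrt{\Gamma_n}}\mu\sum_{j=0}^{i-1}\beta_jg_{k-j}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Privacy-protection Guarantee}

\begin{theorem}[Privacy]\label{thm:priv}
Algorithm~\ref{alg} is $\mu$-GDP for every choice of $m$, $n$ and $(a_t)$.
\end{theorem}

\begin{proof}
Let $\bM$ be the $n\times n$ lower-triangular matrix with entries $\beta_{i-j}$. Then $\bM^2$ is the prefix-sum matrix, and the columns of $\bM$ have norm at most $\sqrt{\Gamma_n}$. Let $\mathbf d_c$ and $\mathbf g_c$ collect the batch totals and the noise variables of cycle $c$. Passing to a neighbor changes one entry of one $\mathbf d_c$ by at most one. The vectors $\bM\mathbf d_c+\sqrt{\Gamma_n}\,\mathbf g_c/\mu$ are therefore jointly $\mu$-GDP. Multiplying them by $\bM$ gives $(\widehat S_{cn+i}-\widehat S_{cn})_{i\in[n]}$, so the orders are obtained by post-processing.
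\end{proof}

\section{Theoretical Performance}\label{sec:theory}

\subsection{The Convolution Theorem}

Cumulative orders are a private estimate of cumulative demand. We state the result for arbitrary estimates, without requiring them to be monotone or nonanticipating.

\begin{theorem}[Convolution theorem]\label{thm:conv}
Assume Condition~\ref{c:overlap}. Let $\gamma\in(0,1)$ and let $T\ge T_0(\mu,\alpha,\gamma)$. Let $(\widetilde S_1,\dots,\widetilde S_T)\in\RR^T$ be the output of any $\mu$-GDP mechanism applied to $(d_1,\dots,d_T)$, and put $X_t=\widetilde S_t-S_t$. Then, for all $t\in[T]$ with at most $T^{1-\gamma/3}$ exceptions,
\begin{equation}\label{eq:conv}
 \E\,V(X_t)\ \ge\ \inf_{a\in\RR}\E\,V(a+\varpi_TZ)-\gamma\varpi_T
\end{equation}
for every $1$-Lipschitz function $V$ that is bounded below.

For each such $t$ with $\E|X_t|<\infty$, there is a random variable $W_t$, independent of $Z$, such that the laws of $X_t$ and $\varpi_TZ+W_t$ are within $1$-Wasserstein distance $2\gamma\varpi_T$.
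\end{theorem}

The bandwidth cannot be increased. With $m=1$ and $n=T$, the counter in Algorithm~\ref{alg} has normal errors with standard deviation at most $\varpi_T+2/\mu$ (Lemma~\ref{lem:noise}). Exceptional periods must be allowed, because a mechanism may spend its whole budget on the first $T^{1-c}$ periods.

\subsection{Cost Analysis under Backlogging}

\begin{theorem}[Optimal cost with backlogging]\label{thm:backlog}
Assume Condition~\ref{c:overlap}, fix $\mu>0$, and let $T\to\infty$.
\begin{enumerate}
\item[(i)] Every $\mu$-GDP policy has cost at least $T^{-1}\sum_{t\le T}\min_aC_{t,\varpi_T}(a)-b\cdot o(\varpi_T)$.
\item[(ii)] For any levels satisfying Condition~\ref{c:veinott}, Algorithm~\ref{alg} with $m=1$ and $n=T$ has cost at most $T^{-1}\sum_{t\le T}C_{t,\varpi_T}(a_t)+b\cdot O(\sqrt{\log T}\log\log T)$.
\end{enumerate}
The $o(\cdot)$ and $O(\cdot)$ terms depend only on $(\mu,\alpha,T)$. In particular, if the levels $a_t^*(\varpi_T)$ satisfy Condition~\ref{c:veinott}, then
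\[
 \OB=\frac{b+h}T\sum_{t=1}^T\min_a\E\,(\rho_\tau*K_{\varpi_T})(D_t-a)+b\cdot o(\varpi_T).
\]
\end{theorem}

Because the errors are uniform, the lead time and the demand distributions may vary with $T$. The theorem therefore covers the regime in which demand uncertainty and privacy contribute comparably.

\begin{corollary}\label{cor}
Assume Condition~\ref{c:overlap}, fix $\mu$, $b$ and $h$, and let $T\to\infty$.
\begin{enumerate}
\item[(i)] If $\E D_t$ is uniformly bounded, then $\OB\sim(b+h)\phi(z_\tau)\log T/(\pi\mu)$. This is attained by the levels $a_t=z_\tau\varpi_T$, which use no knowledge of the demand distribution. No $\mu$-GDP policy has a finite long-run average cost.
\item[(ii)] If demands are i.i.d.\ from a fixed distribution with variance $\sigma^2<\infty$, then for any lead times $\ell=\ell_T$,
\[
 \OB\sim(b+h)\phi(z_\tau)\sqrt{(\ell+1)\sigma^2+\varpi_T^2}.
\]
\end{enumerate}
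\end{corollary}

\begin{remark}
Theorem~\ref{thm:backlog} also identifies what should be learned from historical data. The target is the minimizer of the smoothed cost at bandwidth $\varpi_T$. In the static problem, its difference from the ordinary conditional quantile is a bias to be kept small. With carry-over, that difference is the safety stock that privacy requires.
\end{remark}

\subsection{Cost Analysis under Lost Sales}

\begin{theorem}[Optimal cost with lost sales]\label{thm:lost}
Assume Conditions~\ref{c:overlap} and~\ref{c:tail}. There are constants $c,C>0$, depending only on $(\alpha,\nu)$, such that for all $\mu\in(0,1]$ and $b\ge h$,
\[
 c\,\Psi\le\OL\le C\,\Psi,\qquad
 \Psi=\min\Big\{\sqrt{bh},\ \frac h\mu\log^{3/2}\Big(2+\frac{\mu^2b}h\Big)\Big\}.
\]
The upper bound is attained by the better of Algorithm~\ref{alg} and the policy $q_t=\E d_t-\alpha\sqrt{h/b}$.
\end{theorem}

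Without privacy, a base-stock policy costs $O(h\log(2+b/h))$ under Condition~\ref{c:tail}, and $O(h)$ for bounded demand. At high service levels, privacy is thus the dominant source of cost. The private policy orders slightly less than demand on purpose. The resulting occasional stockouts keep old noise from accumulating.

\subsection{Proof Strategy and Key Intermediate Results}\label{sec:strategy}

In this subsection, Condition~\ref{c:overlap} holds and $X_t=\widetilde S_t-S_t$ is the error of a $\mu$-GDP mechanism. Choose periods $0\le t_0<t_1<\dots<t_n$ with gaps of at least $m$, and put $\bX=(X_{t_1},\dots,X_{t_n})$. Let $k$ be uniform on $[n]$ and independent of the demands and the mechanism. To an observer who knows all other purchases, an extra purchase just before $t_k$ adds a step to $\bX$. Privacy makes this step hard to detect.

\begin{proposition}[Steps are hard to detect]\label{prop:step}
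Let $\delta=\alpha^{-1}\sqrt{\log(2n)/(2m)}$.
\begin{enumerate}
\item[(i)] For every Borel set $\cE\subseteq[n]\times\RR^n$,
\[
 \PP\{(k,\bX+\one_k)\in\cE\}\le\Pi_\mu\big(\PP\{(k,\bX)\in\cE\}+\delta\big)+\delta .
\]
\item[(ii)] Let $A:[n]\times\RR^n\to[-\Lambda,\Lambda]$ be measurable, with $n^{-1}\sum_ie^{A(i,x)}\le1$ for all $x$. Then $\E A(k,\bX+\one_k)\le\mu^2/2+3\Lambda\delta$.
\end{enumerate}
\end{proposition}

To prove Theorem~\ref{thm:conv}, we fit a score to the error path on each of $J$ time scales. The discrete Hilbert transforms of the scores detect a step, so privacy limits the total information in the scores. The sum of the scores themselves is the Gaussian component we seek.

Let $n=N^J$ with $N\ge3$, $m=\lceil\log^2n\rceil$ and $y=\bX/\varpi_n$. Split $[n]$ into $N$ equal consecutive \emph{blocks}, split each of these in the same way, and continue down to singletons. Let $V_1,\dots,V_n$ be smooth functions with
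\begin{equation}\label{eq:smooth}
 |V_i'|\le1,\qquad |V_i''|\le B,\qquad |V_i'''|\le B .
\end{equation}
Let $\HH$ be the real $L^2$ space of the standard Cauchy distribution. For a block $P$, define elements of $\HH$ by
\[
 w_P=\frac1{|P|}\sum_{i\in P}V_i'(y_i+\cdot),\qquad \dot w_P=\frac1{|P|}\sum_{i\in P}V_i''(y_i+\cdot).
\]
Thus $\dot w_P$ is the derivative of $w_P$ when all entries of $y$ in $P$ are shifted together.

Fix a ridge parameter $\eta\in(0,1)$, and set $R=J^{1/8}$ and $\psi(x)=R\tanh(x/R)$. For a block $P$ with children $P_1,\dots,P_N$, put $u_l=\sqrt J\,(w_{P_l}-w_P)$, and let $c_P\in\HH$ solve
\begin{equation}\label{eq:score}
 \eta c_P+\frac1N\sum_{l=1}^N\psi(\langle c_P,u_l\rangle)\,u_l=\dot w_P .
\end{equation}
The left side is the gradient of an $\eta$-strongly convex function of $c_P$, so the solution exists, is unique, and is continuous in $y$. Define the \emph{score} $\psi^P\in\RR^N$ and the \emph{information} $\cI_P$ by
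\[
 \psi^P_l=\psi(\langle c_P,u_l\rangle),\qquad \cI_P=\langle c_P,\dot w_P\rangle .
\]
Equation \eqref{eq:score} is a regularized form of the identity $\E(\text{score}\times w)=\E\dot w$. Taking its inner product with $c_P$ and using $x\psi(x)\ge\psi(x)^2$ gives
\begin{equation}\label{eq:info}
 \eta\|c_P\|^2+\overline{(\psi^P)^2}\le\cI_P\le I_*:=B^2/\eta,\qquad \|c_P\|\le B/\eta .
\end{equation}
Let $[n]=P^{(0)}\supset\dots\supset P^{(J)}=\{k\}$ be the blocks containing $k$, and put $\cI=J^{-1}\sum_{j<J}\cI_{P^{(j)}}$.

In the next two propositions and their proofs, $o(1)$ denotes a quantity that vanishes when first $N\to\infty$ and then $J\to\infty$. It does so uniformly over the mechanism, the demand distributions, the periods $t_i$ and the functions $V_i$, with all other parameters fixed.

\begin{proposition}[Privacy bounds the information]\label{prop:info}
Under \eqref{eq:smooth}, $\PP(\cI>1+\gamma)=o(1)$ for every $\gamma>0$. Consequently, $\E\cI\le1+o(1)$.
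\end{proposition}

It matters that this bound holds with high probability. A bound in expectation would allow a mechanism that occasionally uses less noise. We exclude this by inserting many purchases at once.

\begin{proposition}[Extracting the Gaussian component]\label{prop:deconv}
Let $V_1,\dots,V_n$ be any $1$-Lipschitz functions with $\E V_i(a+Z)\ge0$ for all $a$ and $i$. Then $n^{-1}\sum_i\E V_i(y_i)\ge-o(1)$.
\end{proposition}

Under lost sales, the relevant quantity is the distance between the average error and the lowest error in a window.

\begin{proposition}[One-sided range]\label{prop:range}
If $\mu\le1$, $J\ge48^2$, $n=4^J$ and $m\ge\{18J/(\alpha\mu)\}^2$, then
$\E\big(\overline{\bX}-\min_{i\in[n]}X_{t_i}\big)\ge J^{3/2}/(576\mu)$.
\end{proposition}

\section{Concluding Remarks and Discussions}\label{sec:concl}

The cost of privacy in inventory management depends on how long the system remembers a purchase. The newsvendor forgets it immediately, and privacy is asymptotically free. A lost-sales system forgets it at the next stockout, and privacy has a finite cost that rises with the service level. A backlogging system never forgets it, and its cost per period grows as $\log T$. In that case the problem is, to first order, a newsvendor problem with Gaussian convolution smoothing.

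Our results have limits. We give no rate for the $o(\varpi_T)$ term, so the lower bound is not a numerical guarantee at a given horizon. Theorem~\ref{thm:lost} determines the order of the cost but not its constant, and its policies use the mean demands and, in the case of Algorithm~\ref{alg}, uncensored demand. Serially dependent demand and customers who purchase repeatedly are not covered.

\appendix

\section{Technical Lemmas}

The first lemma provides the discrete Hilbert transform. The second describes the noise in Algorithm~\ref{alg}.

\begin{lemma}\label{lem:hilbert}
For each $N\ge3$ there is a real $N\times N$ matrix $H$ with the following properties.
\begin{enumerate}
\item[(i)] $H_{ii}=0$ for all $i$. For all $u\in\RR^N$, $\overline{Hu}=0$ and $\|Hu\|_2\le\|u\|_2$.
\item[(ii)] $N^{-1}\sum_l\big|\pi\sum_{i<l}H_{il}-\log N\big|\le1$.
\item[(iii)] If $\|u\|_\infty\le r\le1/2$, then $N^{-1}\sum_ie^{(Hu)_i}\le\exp(\overline{u^2}/2+r^3)$.
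\item[(iv)] $\sum_l|H_{il}|\le3\log N$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:noise}
We have $\Gamma_n\le2+\pi^{-1}\log n$. The errors $\zeta_k=\widehat S_k-S_{km}$ form a centered Gaussian process independent of the demands. For $0\le i\le k\le n$,
\[
 \Var(\zeta_k)\le\Gamma_n^2/\mu^2,\qquad \Var(\zeta_k-\zeta_{k-i})\le2\Gamma_n\Gamma_i/\mu^2 .
\]
For all $0\le i\le k$, $\Var(\zeta_k-\zeta_{k-i})\le(3+i/n)\Gamma_n^2/\mu^2$.
\end{lemma}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:conv}}

By Proposition~\ref{prop:deconv}, we can fix $J$ so that its lower bound is at least $-\gamma/2$ for all large $N$. Take $N=\lceil T^{(1-\gamma/2)/J}\rceil$, $n=N^J$ and $m=\lceil\log^2n\rceil$. For large $T$,
\[
 (1-\gamma/2)\varpi_T\le\varpi_n\le\varpi_T,\qquad mn\le T^{1-\gamma/3}.
\]
Suppose that \eqref{eq:conv} fails in more than $T^{1-\gamma/3}$ periods. Taking every $m$th of them gives $0=t_0<t_1<\dots<t_n$ with gaps of at least $m$. For each $i\in[n]$, choose a $1$-Lipschitz function $G_i$ that violates \eqref{eq:conv} at $t_i$. After adding a constant to it,
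\[
 \inf_a\E G_i(a+\varpi_TZ)=0,\qquad \E G_i(X_{t_i})<-\gamma\varpi_T .
\]
The functions $V_i(a)=\{G_i(\varpi_na)+\gamma\varpi_T/2\}/\varpi_n$ are $1$-Lipschitz. They satisfy $\E V_i(a+Z)\ge0$, because $\varpi_T-\varpi_n\le\gamma\varpi_T/2$. But $\E V_i(y_i)<-\gamma/2$ for every $i$, which contradicts the choice of $J$. This proves \eqref{eq:conv}.

For the last assertion, consider the signed measures on $\RR$ with total mass zero and finite first moment, under the Kantorovich--Rubinstein norm. The dual space consists of the Lipschitz functions modulo constants. The set of differences $\mathrm{Law}(\varpi_TZ+W)-\mathrm{Law}(X_t)$, over integrable $W$ independent of $Z$, is convex. By the Hahn--Banach theorem, its distance from zero is
\[
 \sup_{V\ 1\text{-Lipschitz}}\Big\{\inf_a\E V(a+\varpi_TZ)-\E V(X_t)\Big\}.
\]
Functions that are unbounded below contribute $-\infty$. By \eqref{eq:conv}, the distance is at most $\gamma\varpi_T<2\gamma\varpi_T$. \qed

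\subsection{Proof of Theorem~\ref{thm:backlog} and Corollary~\ref{cor}}

\noindent\textsc{Lower bound.} Set $Q_{T+1}=Q_T$ and apply Theorem~\ref{thm:conv} with $\widetilde S_t=Q_{t+1}$, so that $X_t=Y_{t+1}$. The function $C_t$ is nonnegative and $b$-Lipschitz. Hence
\[
 \E C_t(Y_t)\ge\min_aC_{t,\varpi_T}(a)-b\gamma\varpi_T
\]
in all but $1+T^{1-\gamma/3}$ periods. In those periods, $\E C_t(Y_t)\ge\min_aC_t(a)\ge\min_aC_{t,\varpi_T}(a)-b\varpi_T$. Averaging over $t$ proves (i), since $\gamma$ is arbitrary.

\medskip\noindent\textsc{Upper bound.} Since $a_1\ge0$, we have $Q_t=\max_{1\le s\le t}(S_{s-1}+\zeta_{s-1}+a_s)$. Thus $Y_t=a_t+\zeta_{t-1}+O_t$, with overshoot
\[
 O_t=\max_{0\le i<t}\big(\zeta_{t-1-i}-\zeta_{t-1}-\Sigma_i\big)\ge0,\qquad
 \Sigma_i=\sum_{s=t-i}^{t-1}(d_s+a_{s+1}-a_s).
\]
By Lemma~\ref{lem:noise}, $\zeta_{t-1}$ has standard deviation at most $\varpi_T+2/\mu$. As $C_t$ is convex and $b$-Lipschitz,
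\[
 \E C_t(Y_t)\le C_{t,\varpi_T}(a_t)+2b/\mu+b\,\E O_t .
\]

Let $i_0=\lceil\log^2T\rceil$. Condition~\ref{c:veinott} gives $\Sigma_i\ge0$. By Lemma~\ref{lem:noise} and the Gaussian maximal inequality, the indices $i\le i_0$ contribute to $\E O_t$ at most
\[
 2\mu^{-1}\sqrt{\Gamma_T\Gamma_{i_0}\log(i_0+1)}=O(\sqrt{\log T}\log\log T).
\]
The law of $U_s$ is absolutely continuous with respect to $F_s$, so $U_s\ge a_s-a_{s+1}$ almost surely. Each summand of $\Sigma_i$ is therefore at least $1$ with probability at least $\alpha$. Put $\sigma_0=\max\{1,2\Gamma_T/\mu\}$. Using $x^+\le\sigma_0e^{x/\sigma_0}$ and independence, the indices $i>i_0$ contribute at most
\[
 \sum_{i>i_0}\sigma_0e^{1/2}\big\{1-\alpha(1-e^{-1/\sigma_0})\big\}^i\le\sum_{i>i_0}2\sigma_0e^{-\alpha i/(2\sigma_0)}=O(1).
\]
This proves (ii).

\medskip\noindent\textsc{The corollary.} For $\sigma_1>0$, the function $a\mapsto\E\{h(a+\sigma_1Z)^++b(-a-\sigma_1Z)^+\}$ has minimum $(b+h)\phi(z_\tau)\sigma_1$, attained at $a=z_\tau\sigma_1$. With $\sigma_1=\varpi_T$, it differs from $C_{t,\varpi_T}$ by at most $b\,\E D_t$. This gives the asymptotics in (i). The statement about long-run cost follows by restricting a policy to its first $T$ periods.

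For (ii), the central limit theorem and uniform integrability show that the $1$-Wasserstein distance between $D_t-\E D_t$ and $\sqrt{\ell+1}\,\sigma Z$ is $\epsilon_\ell\sqrt{\ell+1}$, with $\epsilon_\ell\to0$. As $T\to\infty$, this is $o(\{(\ell+1)\sigma^2+\varpi_T^2\}^{1/2})$ uniformly in $\ell$. Now take $\sigma_1^2=(\ell+1)\sigma^2+\varpi_T^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lost}}

Write $\kappa=\mu^2b/h$, $L=\log(2+\kappa)$ and $X_t=Q_t-S_t$. Constants depend only on $(\alpha,\nu)$.

\medskip\noindent\textsc{Lower bound.} Choose $\kappa_0=\kappa_0(\alpha)$ so large that, whenever $\kappa\ge\kappa_0$, the integer $J=\lfloor\frac12\log_4\kappa\rfloor$ satisfies $J\ge48^2$ and $2(18J/\alpha)^2\le\sqrt\kappa$.

\emph{Case 1: $\kappa\ge\kappa_0$.} Put $n=4^J$ and $m=\lceil\{18J/(\alpha\mu)\}^2\rceil$. Then $mn\le\kappa/\mu^2=b/h$. For $t_0\ge0$, let $t_i=t_0+im$. Since $X_t=I_t-\LS_t$, with $I_t\ge0$ and $\LS_t$ nondecreasing,
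\[
 \overline\bX-\min_{i\in[n]}X_{t_i}\le\frac1n\sum_{i=1}^nI_{t_i}+\LS_{t_n}-\LS_{t_0}.
\]
Sum over $t_0=0,\dots,T-1$. Each $I_t$ receives total weight at most one, and each lost unit is counted at most $mn\le b/h$ times. By Proposition~\ref{prop:range}, the expected cost of the first $T+mn$ periods is at least $hTJ^{3/2}/(576\mu)$. Thus $\OL\ge chL^{3/2}/\mu$.

\emph{Case 2: $\kappa<\kappa_0\le b/h$.} The policy is also $\mu'$-GDP for $\mu'=\sqrt{\kappa_0h/b}\in(\mu,1]$. Case 1 gives $\OL\ge ch/\mu'\ge c'\sqrt{bh}$.

\emph{Case 3: $b/h<\kappa_0$.} For every $a$, we have $2\E|d_t-a|\ge\alpha\E(|U_t-a|+|U_t+1-a|)\ge\alpha$. The stock available in period $t$ is independent of $d_t$. Each period therefore costs at least $h\alpha/2\ge c\sqrt{bh}$.

\medskip\noindent\textsc{Upper bound without feedback.} Condition~\ref{c:overlap} implies $\E d_t\ge\alpha$. Condition~\ref{c:tail} implies that, for some $\lambda_0\in(0,1]$,
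\begin{equation}\label{eq:mgf}
 \E e^{\lambda(d_t-\E d_t)}\le e^{C\lambda^2}\qquad(|\lambda|\le\lambda_0).
\end{equation}
For $\theta\in(0,1]$, apply the maximal inequality for nonnegative supermartingales backward in time, with $\lambda$ a small multiple of $\theta$. It gives
\begin{equation}\label{eq:kingman}
 \E\max_{0\le s\le t}\sum_{j=s+1}^t(\E d_j-d_j-\theta)\le C/\theta .
\end{equation}
Take $q_t=\E d_t-\theta\ge0$ with $\theta=\alpha\sqrt{h/b}$. This policy is private, since it ignores the data. By \eqref{eq:lindley} and \eqref{eq:kingman}, $\E I_t\le C/\theta$ and $\E\,\LS_t=\E I_t+\theta t$. Its cost is at most $Ch/\theta+b\theta\le C'\sqrt{bh}$. If $\kappa\le1$, then $\sqrt{bh}\le h/\mu$, and the upper bound is proved.

\medskip\noindent\textsc{Upper bound with feedback.} Let $\kappa>1$. Run Algorithm~\ref{alg} with
\[
 m=\lceil\mu^{-2}\rceil,\qquad n=\lceil(2+\kappa)^2\rceil,\qquad
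 a_t=\sum_{s=k(t)m+1}^t\E d_s-\theta t,\qquad \theta=\frac{\alpha\mu}{3\kappa}.
\]
Define $e_t=\zeta_{k(t)}-\sum_{s=k(t)m+1}^t(d_s-\E d_s)$, with $k(0)=0$ and $e_0=0$. Then
\[
 Q_t=\max_{0\le s\le t}(S_s+e_s-\theta s),\qquad\text{so that}\quad X_t\ge e_t-\theta t .
\]
Let $M_t=\max_{0\le s\le t}\{|e_t-e_s|-\theta(t-s)\}$. By \eqref{eq:lindley},
\begin{align*}
 I_t&\le\{X_t-(e_t-\theta t)\}+\max_{s\le t}\{e_t-e_s-\theta(t-s)\}\\
 &\le2M_t+\max_{s\le t}\{2\theta(t-s)-(S_t-S_s)\}.
\end{align*}
Since $2\theta\le\E d_j-\alpha/3$, the last maximum has expectation at most $C$ by \eqref{eq:kingman}. Moreover, $\E\,\LS_t=\E I_t-\E X_t\le\E I_t+\theta t$ and $b\theta\le h/\mu$. It remains to prove $\sup_t\E M_t\le CL^{3/2}/\mu$.

Let $\Xi_k$ be the largest absolute partial sum of the centered demands in periods $km+1,\dots,(k+1)m$. Doob's inequality, \eqref{eq:mgf} and $\mu^2m\le2$ give $\E e^{\lambda_0\mu\Xi_k}\le C$. Write $k=k(t)$. If $k(s)=k-i$, then $\theta(t-s)\ge\alpha(i-1)/(3\mu\kappa)$. Hence
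\[
 \mu M_t\le\max_{0\le i\le k}\Big\{\mu|\zeta_k-\zeta_{k-i}|+\mu\Xi_k+\mu\Xi_{k-i}-\frac{\alpha(i-1)}{3\kappa}\Big\}.
\]
For $0<\lambda\le\lambda_0/2$, Lemma~\ref{lem:noise} and the Cauchy--Schwarz inequality give
\[
 \E e^{\lambda\mu M_t}\le C\sum_{i\ge0}\exp\Big\{\frac{\lambda^2\Gamma_n^2}2\Big(3+\frac in\Big)-\frac{\lambda\alpha i}{3\kappa}\Big\}.
\]
Take $\lambda=c_0/\sqrt L$. Since $\Gamma_n\le CL$ and $L^{3/2}/(2+\kappa)$ is bounded, a small $c_0$ ensures $\lambda\Gamma_n^2/n\le\alpha/(3\kappa)$. The right side is then at most $Ce^{CL}\kappa/\lambda\le e^{C'L}$. Jensen's inequality gives $\E M_t\le C'L/(\lambda\mu)$, as required. \qed

\section{Proof of Propositions}

\subsection{Proof of Proposition~\ref{prop:step}}

Given $k$, choose $s$ uniformly from $\mathcal W_k=\{t_k-m+1,\dots,t_k\}$. Draw the demands of all other periods from their own distributions, and draw $U_s$ independently. For $j\in\{0,1\}$, let $d^j$ be the resulting sequence with $U_s+j$ in period $s$. Let $\bX^j$ be the sampled error vector when the mechanism is run on $d^j$. The sequences $d^0$ and $d^1$ are neighbors. Both $\bX^0$ and $\bX^1+\one_k$ are obtained from the respective outputs by subtracting the prefix sums of $d^0$. Given $(k,s,d^0)$, they are thus the same function of the outputs on two neighbors.

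Let $p_s^j\in[0,1/\alpha]$ be the density of the law of $U_s+j$ with respect to $F_s$. Given $k$, the law of $d^j$ has density $\omega_k^j=m^{-1}\sum_{s\in\mathcal W_k}p_s^j(d_s)$ with respect to the original law of the demands. For bounded $f$, therefore,
\begin{equation}\label{eq:change}
 \E f(k,\bX^j)=\E\{f(k,\bX)\,\omega_k^j\}.
\end{equation}
Each $\omega_i^j-1$ is centered, and by Hoeffding's lemma it is sub-Gaussian with variance proxy $1/(4\alpha^2m)$. Hence
\begin{equation}\label{eq:weights}
 \E\max_{i\in[n]}|\omega_i^j-1|\le\delta .
\end{equation}

Apply the definition of GDP given $(k,s,d^0)$, and then the concavity of $\Pi_\mu$. This gives $\PP\{(k,\bX^1+\one_k)\in\cE\}\le\Pi_\mu(\PP\{(k,\bX^0)\in\cE\})$. Together with \eqref{eq:change} and \eqref{eq:weights}, it proves (i).

For (ii), use the Donsker--Varadhan inequality $\E_Qf\le\mathrm{KL}(Q\|P)+\log\E_Pe^f$ given $(k,s,d^0)$, and then Jensen's inequality:
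\[
 \E A(k,\bX^1+\one_k)\le\mu^2/2+\log\E e^{A(k,\bX^0)}.
\]
The left side is at least $\E A(k,\bX+\one_k)-\Lambda\delta$. For each $x$, the hypothesis on $A$ gives
\[
 \frac1n\sum_i|e^{A(i,x)}-1|\le\frac2n\sum_i(1-e^{A(i,x)})^+\le2\Lambda .
\]
Since $\E\omega_k^0=1$, it follows that
\[
 \E e^{A(k,\bX^0)}=\E e^{A(k,\bX)}+\E\{(e^{A(k,\bX)}-1)(\omega_k^0-1)\}\le1+2\Lambda\delta .
\]
This proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:info}}

Let $P^{(j)}$ be the $i_j$th child of $P^{(j-1)}$. The indices $i_1,\dots,i_J$ are independent and uniform on $[N]$, and they are independent of $y$. With $H$ from Lemma~\ref{lem:hilbert}, define
\[
 \Theta=\Theta(k,y)=\frac1{\sqrt J}\sum_{j=1}^J\big(H\psi^{P^{(j-1)}}\big)_{i_j}.
\]
Fix a positive integer $g$. Put $\lambda=g\mu$ and $\epsilon=g/\varpi_n=\pi\lambda/(J\log N)$.

\medskip\noindent\textsc{Step 1: the statistic without a step.} By Lemma~\ref{lem:hilbert}(i) and \eqref{eq:info}, $\Theta$ is a sum of martingale differences and $\E\Theta^2\le I_*$. Apply Lemma~\ref{lem:hilbert}(iii) at each level, with $r=\lambda R/\sqrt J$. For large $J$,
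\[
 \E\exp(\lambda\Theta-\lambda^2\cI/2)\le\exp(Jr^3)=\exp(\lambda^3J^{-1/8})\le2 .
\]
Let $\cE$ be the set of pairs $(k,y)$ for which $\Theta-\lambda\cI/2>\lambda(1+\gamma)/2$. Markov's inequality gives $\PP\{(k,y)\in\cE\}\le2e^{-(1+\gamma)\lambda^2/2}$.

Now apply Proposition~\ref{prop:step}(i) $g$ times, to successive translates of $\cE$. Since $\delta\to0$ as $N\to\infty$ and $\Pi_\mu$ is uniformly continuous,
\begin{equation}\label{eq:group}
 \PP\{(k,y+\epsilon\one_k)\in\cE\}\le\Pi_\lambda\big(2e^{-(1+\gamma)\lambda^2/2}\big)+o(1).
\end{equation}

\medskip\noindent\textsc{Step 2: the effect of a step on one block.} In this step, constants in $O(\cdot)$ depend only on $(J,B,\eta,\lambda)$. A superscript $+$ marks quantities computed from $y+\epsilon\one_k$. Let $P$ be a block whose child $P_i$ contains $k$, and write $c=c_P$.

By \eqref{eq:smooth}, every $w_{P_l}$ and $\dot w_{P_l}$ changes by $O(\epsilon)$ in $\HH$. For $l\ne i$, more precisely,
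\[
 w_{P_l}^+=w_{P_l}+\epsilon\,1_{\{l>i\}}\,\dot w_{P_l}+O(\epsilon^2).
\]
The vector $c$ solves the perturbed version of \eqref{eq:score} up to an error $O(\epsilon)$. Strong convexity then gives $\|c^+-c\|=O(\epsilon)$, and so $\cI_P^+=\cI_P+O(\epsilon)$. Define
\begin{gather*}
 e_l=\psi'(\langle c,u_l\rangle)\langle c,\dot w_{P_l}\rangle,\qquad
 z_l=\psi'(\langle c,u_l\rangle)\,(u_l,1)\in\HH\times\RR,\\
 v=\big(c^+-c,\ -\sqrt J\,\langle c,w_P^+-w_P\rangle\big)\in\HH\times\RR .
\end{gather*}
Here $|e_l|\le I_*$ and $\|z_l\|=O(1)$, and neither depends on $k$. The vector $v$ does not depend on $l$, and $\|v\|=O(\epsilon)$. Taylor's formula gives, for $l\ne i$,
\[
 (\psi^P_l)^+=\psi^P_l+\epsilon\sqrt J\,1_{\{l>i\}}\,e_l+\langle v,z_l\rangle+O(\epsilon^2).
\]
Using $H_{ii}=0$ and Lemma~\ref{lem:hilbert}(iv), we obtain
\begin{equation}\label{eq:shift}
 \frac{(H\psi^P)^+_i-(H\psi^P)_i}{\sqrt J}
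 =\frac\lambda J\,\vartheta^P_i+O\big(\epsilon\|(Hz)_i\|+\epsilon^2\log N\big),
 \qquad \vartheta_i^P=\frac\pi{\log N}\sum_{l>i}H_{il}e_l .
\end{equation}
Lemma~\ref{lem:hilbert}(i), applied coordinatewise in an orthonormal basis, gives $N^{-1}\sum_i\|(Hz)_i\|^2=O(1)$. The error term in \eqref{eq:shift} thus has mean absolute value $O(1/\log N)$.

By Lemma~\ref{lem:hilbert}(iv), $|\vartheta_i^P|\le10I_*$. By Lemma~\ref{lem:hilbert}(ii), $|\overline{\vartheta^P}-\overline e|\le I_*/\log N$. Finally, $\psi'=1-\psi^2/R^2$, and the average of $\langle c,\dot w_{P_l}\rangle$ is $\cI_P$. Thus \eqref{eq:info} gives $|\overline e-\cI_P|\le I_*^2/R^2$.

\medskip\noindent\textsc{Step 3: conclusion.} Sum \eqref{eq:shift} over the blocks containing $k$. The variables $\vartheta^{P^{(j-1)}}_{i_j}-\overline{\vartheta^{P^{(j-1)}}}$ are martingale differences, so their average has $L^2$ norm at most $10I_*/\sqrt J$. Hence
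\[
 \E|\Theta^+-\Theta-\lambda\cI|=o(1),\qquad |\cI^+-\cI|=o(1).
\]
In particular, $\Theta^+-\lambda\cI^+/2$ differs from $\Theta+\lambda\cI/2$ by $o(1)$ in mean. If $\cI>1+2\gamma$ and $|\Theta|\le\gamma\lambda/4$, then $\Theta+\lambda\cI/2$ exceeds the threshold defining $\cE$ by at least $\gamma\lambda/4$. By \eqref{eq:group} and Chebyshev's inequality,
\[
 \PP(\cI>1+2\gamma)\le\Pi_\lambda\big(2e^{-(1+\gamma)\lambda^2/2}\big)+\frac{16I_*}{\gamma^2\lambda^2}+o(1).
\]
The left side does not depend on $g$. As $g\to\infty$, we have $\Phi^{-1}(2e^{-(1+\gamma)\lambda^2/2})\sim-\sqrt{1+\gamma}\,\lambda$, so the first two terms on the right tend to zero. Since $\gamma$ is arbitrary and $\cI\le I_*$, both claims follow. \qed

\subsection{Proof of Proposition~\ref{prop:deconv}}

The hypothesis implies $V_i\ge-1$, so we may assume that each $V_i(y_i)$ is integrable. Fix $\gamma\in(0,1/2)$. Replace $V_i$ by $a\mapsto\E V_i(a+\gamma Z)$. This changes it by at most $\gamma$, preserves the hypothesis, and ensures \eqref{eq:smooth} with $B=\gamma^{-2}$. Below, $C_\gamma$ denotes constants that depend only on $\gamma$. In particular, they do not depend on $\eta$.

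\medskip\noindent\textsc{Step 1: a heat flow that can run backward.} Choose a real, even Schwartz function $\chi_0$ with compactly supported Fourier transform, such that $\int\chi_0=1$ and $\int|a\chi_0(a)|\,da\le\gamma$. The last property is achieved by rescaling. For $s\in\RR$, define $\chi_s$ by $\widehat\chi_s(\omega)=\widehat\chi_0(\omega)e^{-s\omega^2/2}$. Put $\cV(s,a)=(V_k*\chi_s)(a)$. Then:
\begin{enumerate}
\item[(a)] $\partial_s\cV=\frac12\partial_a^2\cV$. For $s\in[-3,2]$, all partial derivatives of orders one to three are bounded by $C_\gamma$, because $\partial_a^l\cV=V_k'*\chi_s^{(l-1)}$ for $l\ge1$.
\item[(b)] For $s\ge0$, $|\cV(s,a)-\E_ZV_k(a+\sqrt sZ)|\le\gamma$. Hence $\cV(s,\cdot)\ge-2\gamma$ for $s\ge1-\gamma^2$. By (a), $\cV(s,\cdot)\ge-C_\gamma$ for $s\in[-3,2]$.
\item[(c)] Let $\mathcal L_{s,\Delta}w=\int w(a)\chi_s(a+\Delta)\,da$. Then
\[
 \partial_a\cV(s,y_k-\Delta)=\mathcal L_{s,\Delta}w_{\{k\}},\qquad
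 \partial_a^2\cV(s,y_k-\Delta)=\mathcal L_{s,\Delta}\dot w_{\{k\}}.
\]
For $s\in[-3,2]$, the Cauchy--Schwarz inequality shows that $\mathcal L_{s,\Delta}$ has norm at most $C_\gamma\sqrt{1+\Delta^2}$ on $\HH$.
\end{enumerate}

\medskip\noindent\textsc{Step 2: replacing the scores by Gaussian noise.} Let $\cF_j$ be generated by $y,i_1,\dots,i_j$, with $i_j$ as in the previous proof. Define
\[
 \xi_j=\psi^{P^{(j-1)}}_{i_j}-\overline{\psi^{P^{(j-1)}}},\qquad
 \Delta_j=\frac1{\sqrt J}\sum_{l\le j}\xi_l,\qquad
 s_j=\frac1J\sum_{l\le j}(2-\xi_l^2).
\]
Then $|\xi_j|\le2R$, $\E(\xi_j\mid\cF_{j-1})=0$ and $\E(\xi_j^2\mid\cF_{j-1})\le\cI_{P^{(j-1)}}$. In particular, $\E\Delta_j^2\le\E\cI$. Let $j^*$ be the first $j$ with $s_j<-2$, or $J$ if there is none. For large $J$, we have $s_j\in[-3,2]$ for all $j\le j^*$.

Put $M_j=\cV(s_j,y_k-\Delta_j)$. Consider the event $\{j\le j^*\}$, which belongs to $\cF_{j-1}$, and abbreviate $P=P^{(j-1)}$ and $\mathcal L=\mathcal L_{s_{j-1},\Delta_{j-1}}$. By Taylor's formula, (a) and (c),
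\begin{align*}
 M_j-M_{j-1}
 &=-\frac{\xi_j}{\sqrt J}\,\mathcal Lw_{\{k\}}+\Big(\frac{\xi_j^2}{2J}+\frac{2-\xi_j^2}{2J}\Big)\mathcal L\dot w_{\{k\}}+r_j\\
 &=\frac1J\,\mathcal L\big(\dot w_{\{k\}}-\sqrt J\,\xi_jw_{\{k\}}\big)+r_j,
\end{align*}
where $|r_j|\le C_\gamma R^3J^{-3/2}$. We have $\E(\dot w_{\{k\}}\mid\cF_{j-1})=\dot w_P$ and $\E(w_{\{k\}}\mid\cF_j)=w_{P^{(j)}}$. Since the $u_l$ average to zero, \eqref{eq:score} gives
\[
 \E\big(\sqrt J\,\xi_jw_{\{k\}}\mid\cF_{j-1}\big)=\frac1N\sum_l\psi_l^Pu_l=\dot w_P-\eta c_P .
\]
The functional $\mathcal L$ is $\cF_{j-1}$-measurable. The main term of $M_j-M_{j-1}$ therefore has conditional mean $\mathcal L(\eta c_P)/J$. By \eqref{eq:info}, $\|\eta c_P\|^2\le\eta\cI_P$. Summing over $j$, and using the Cauchy--Schwarz inequality and Proposition~\ref{prop:info},
\begin{equation}\label{eq:drift}
 \E(M_{j^*}-M_0)\le C_\gamma\sqrt{\eta\,\E\cI\,(1+\E\cI)}+C_\gamma J^{-1/8}\le C_\gamma\sqrt{2\eta}+o(1).
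\end{equation}

\medskip\noindent\textsc{Step 3: the variance gained is at least one.} The variable $J^{-1}\sum_j\xi_j^2$ is at most $\cI$ plus an average of martingale differences whose $L^2$ norm is at most $4R^2/\sqrt J=4J^{-1/4}$. By Proposition~\ref{prop:info}, it is at most $1+\gamma^2$ with probability $1-o(1)$. On this event, $j^*=J$ and $s_J\ge1-\gamma^2$. Property (b) now gives $\E M_{j^*}\ge-2\gamma-o(1)$.

Property (b) also gives $M_0\le V_k(y_k)+\gamma$. Combining these bounds with \eqref{eq:drift} and returning to the original functions, we obtain
\[
 \frac1n\sum_i\E V_i(y_i)\ge-4\gamma-C_\gamma\sqrt{2\eta}-o(1).
\]
The left side depends on neither $\eta$ nor $\gamma$. After taking the limits in $N$ and $J$, let $\eta\to0$ and then $\gamma\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:range}}

Use the blocks of Section~\ref{sec:strategy} with $N=4$. Put
\[
 v=\frac{\sqrt J}{12\mu}\ge4,\qquad f(z)=\frac1{4v}\max\{-1,\min\{1,z/v\}\}.
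\]
Fix $x\in\RR^n$. For a block $P$ with children $P_1,\dots,P_4$, let $z_P=\min_{P_3}x-\min_{P_1}x$, and give the children the weights $1$, $1+f(z_P)$, $1$ and $1-f(z_P)$. Let $e^{A(k,x)}$ be the product of the weights of the blocks that contain $k$. Then $n^{-1}\sum_ke^{A(k,x)}=1$ and $|A|\le\Lambda:=J/(2v)=6\mu\sqrt J$.

A step at $k\in P_2$ increases $z_P$ by one. A step at $k\in P_4$ leaves it unchanged. We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and
\[
 f(z+1)-f(z)\ge\frac1{4v^2}\Big(1-\frac{1+|z|}v\Big).
\]
Indeed, the left side is always nonnegative, and it equals $1/(4v^2)$ when $1+|z|\le v$. Averaged over $k\in P$, the contribution of the children of $P$ to $A(k,x+\one_k)$ is therefore
\[
 \frac14\big[\log\{1+f(z_P+1)\}+\log\{1-f(z_P)\}\big]\ge\frac1{64v^2}-\frac{|z_P|}{16v^3}.
\]
Moreover, $|z_P|\le\sum_{l=1}^4(\min_{P_l}x-\min_Px)$. Averaged over the blocks of each level and summed over levels, these bounds telescope to $4(\overline x-\min_ix_i)$. Thus
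\[
 \frac1n\sum_kA(k,x+\one_k)\ge\frac94\mu^2-\frac{\overline x-\min_ix_i}{4v^3}.
\]
Since $\log(2n)\le2J$, the choice of $m$ gives $3\Lambda\delta\le18\mu J/(\alpha\sqrt m)\le\mu^2$. By Proposition~\ref{prop:step}(ii), the left side has expectation at most $3\mu^2/2$ at $x=\bX$. Hence $\E(\overline\bX-\min_iX_{t_i})\ge3\mu^2v^3=J^{3/2}/(576\mu)$. \qed

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:hilbert}}

Identify $[0,1)$ with the circle and let $\mathcal A_l=[(l-1)/N,l/N)$. Define
\[
 g_l(s)=\frac1\pi\log\left|\frac{\sin\pi(l/N-s)}{\sin\pi((l-1)/N-s)}\right|,\qquad H_{il}=N\int_{\mathcal A_i}g_l .
\]
For $u\in\RR^N$, let $f$ equal $u_l$ on $\mathcal A_l$, and let $g=\sum_lu_lg_l$. Then $-g$ is the conjugate function of $f$, and $(Hu)_i$ is the average of $g$ on $\mathcal A_i$. We use the following standard facts \citep[Chapter VII]{Zygmund}. We have $\int g=0$ and $\|g\|_2\le\|f\|_2$. There is an analytic function $G$ on the unit disc, with $G(0)$ real and $|\mathrm{Re}\,G|\le\|f\|_\infty$, whose radial limits equal $f-\mathrm ig$ almost everywhere.

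Part (i) follows from these facts and from $g_i$ being odd about the midpoint of $\mathcal A_i$.

For (ii), direct integration gives
\[
 \pi\sum_{i<l}H_{il}=N\int_{\mathcal A_l}\log\sin\pi t\,dt-N\int_{\mathcal A_1}\log\sin\pi t\,dt .
\]
The first term is nonpositive, and its average over $l$ is $-\log2$. Since $2t\le\sin\pi t\le\pi t$ on $\mathcal A_1$, the quantity $-N\int_{\mathcal A_1}\log\sin\pi t\,dt$ is within $1-\log2$ of $\log N$. This proves (ii).

For (iii), let $p\in\{1,2\}$. The function $\mathrm{Re}\,e^{\mathrm ipG}$ is positive and harmonic, and it is at most one at the origin. Fatou's lemma gives $\int e^{pg}\cos(pf)\le1$. With $p=2$, and since $\int e^g\ge1$,
\[
 \int(e^g-1)^2\le\sec(2r)-1\le4r^2 .
\]
With $p=1$,
\[
 \int e^g\le1+\frac12\int f^2e^g\le1+\frac12\int f^2+\frac{r^2}2\|e^g-1\|_2\le1+\frac{\overline{u^2}}2+r^3 .
\]
Jensen's inequality on each arc completes the proof of (iii).

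Finally, taking $u_l=\frac12\mathrm{sign}(H_{il})$ in (iii) gives $\frac12\sum_l|H_{il}|\le\log N+\frac14$, which implies (iv). \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Wallis' inequality $\beta_j^2\le1/(\pi j)$ gives the bound on $\Gamma_n$. For $k\le n$, we have $\zeta_k=\mu^{-1}\sqrt{\Gamma_n}\sum_{j<k}\beta_jg_{k-j}$, so $\Var(\zeta_k)=\Gamma_n\Gamma_k/\mu^2$. The sequence $\beta_j$ decreases to zero, and so $(\beta_j-\beta_{j+i})^2\le\beta_j^2-\beta_{j+i}^2$. Therefore
\[
 \frac{\mu^2}{\Gamma_n}\Var(\zeta_k-\zeta_{k-i})\le\Gamma_i+\sum_{j\ge0}(\beta_j-\beta_{j+i})^2\le2\Gamma_i .
\]
The same bounds apply within each later cycle, and different cycles use independent noise. A general increment consists of a part of one cycle, at most $i/n$ complete cycles, and the beginning of one more cycle. In units of $\Gamma_n^2/\mu^2$, these have variances at most $2$, $i/n$ and $1$. \qed

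\begin{thebibliography}{99}\small

\bibitem[Anand and Goyal(2009)]{AnandGoyal}
Anand KS, Goyal M (2009) Strategic information management under leakage in a supply chain. \emph{Management Sci.} 55(3):438--452.

\bibitem[Bairaktari et~al.(2026)]{BDL}
Bairaktari K, Dahl ME, Larsen KG (2026) The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

\bibitem[Ban and Rudin(2019)]{BanRudin}
Ban GY, Rudin C (2019) The big data newsvendor: Practical insights from machine learning. \emph{Oper. Res.} 67(1):90--108.

\bibitem[Cai et~al.(2023)]{CWZ}
Cai TT, Wang Y, Zhang L (2023) Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

\bibitem[Chan et~al.(2011)]{CSS}
Chan THH, Shi E, Song D (2011) Private and continual release of statistics. \emph{ACM Trans. Inform. System Security} 14(3):26.

\bibitem[Chen and Chua(2026)]{ChenChua}
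Chen D, Chua GA (2026) An algorithmic approach to managing supply chain data security: The differentially private newsvendor. \emph{Oper. Res.} 74(2):958--983.

\bibitem[Chen et~al.(2022)]{CSW}
Chen X, Simchi-Levi D, Wang Y (2022) Privacy-preserving dynamic personalized pricing with demand learning. \emph{Management Sci.} 68(7):4878--4898.

\bibitem[Cong et~al.(2026)]{Cong}
Cong LW, Gan G, Qin H, Yan Z (2026) Privacy preserving reinforcement learning with one-sided feedback. arXiv:2605.18246.

\bibitem[Dong et~al.(2022)]{DRS}
Dong J, Roth A, Su WJ (2022) Gaussian differential privacy. \emph{J. Roy. Statist. Soc. Ser. B} 84(1):3--37.

\bibitem[Dwork et~al.(2010)]{DNPR}
Dwork C, Naor M, Pitassi T, Rothblum GN (2010) Differential privacy under continual observation. \emph{Proc. ACM Sympos. Theory Comput.}, 715--724.

\bibitem[Fernandes et~al.(2021)]{FGH}
Fernandes M, Guerre E, Horta E (2021) Smoothing quantile regressions. \emph{J. Bus. Econom. Statist.} 39(1):338--357.

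\bibitem[Fichtenberger et~al.(2023)]{FHU}
Fichtenberger H, Henzinger M, Upadhyay J (2023) Constant matters: Fine-grained error bound on differentially private continual observation. \emph{Proc. Internat. Conf. Machine Learn.}

\bibitem[H\'ajek(1970)]{Hajek}
H\'ajek J (1970) A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14:323--330.

\bibitem[Harrison and Leeman(2026)]{HL}
Harrison C, Leeman E (2026) Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

\bibitem[Henzinger et~al.(2025)]{HKU}
Henzinger M, Kalinin NP, Upadhyay J (2025) Normalized square root: Sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334.

\bibitem[Henzinger et~al.(2023)]{HUU}
Henzinger M, Upadhyay J, Upadhyay S (2023) Almost tight error bounds on differentially private continual counting. \emph{Proc. ACM-SIAM Sympos. Discrete Algorithms}. arXiv:2211.05006.

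\bibitem[Huh et~al.(2009)]{Huh}
Huh WT, Janakiraman G, Muckstadt JA, Rusmevichientong P (2009) Asymptotic optimality of order-up-to policies in lost sales inventory systems. \emph{Management Sci.} 55(3):404--420.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{KP}
Kwapie\'n S, Pe{\l}czy\'nski A (1970) The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34:43--68.

\bibitem[Veinott(1965)]{Veinott}
Veinott AF (1965) Optimal policy for a multi-product, dynamic, nonstationary inventory problem. \emph{Management Sci.} 12(3):206--222.

\bibitem[Xin and Goldberg(2016)]{XinGoldberg}
Xin L, Goldberg DA (2016) Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. \emph{Oper. Res.} 64(6):1556--1565.

\bibitem[Zhao et~al.(2024)]{ZZW}
Zhao T, Zhou WX, Wang L (2024) Private optimal inventory policy learning for feature-based newsvendor with unknown demand. arXiv:2404.15466.

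\bibitem[Zygmund(2002)]{Zygmund}
Zygmund A (2002) \emph{Trigonometric Series}, 3rd ed. (Cambridge University Press).

\end{thebibliography}
\end{document}
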